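# Uniform CLT under a Rosenthal inequality: unbounded classes and an exact worst-case criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary sequence that satisfies a Rosenthal inequality of one order $p\ge2$ with respect to a monotone norm. Ben Hariz (2005) proved that its empirical process is stochastically equicontinuous on uniformly bounded classes with $\int_0^1N_{[\,]}^{1/p}<\infty$. We show that the same integral suffices for unbounded classes whose envelope satisfies $t^2P(F>t)\to0$. For the $L^2$ norm, no weaker bound on the growth of the bracketing numbers suffices.

For countable classes, and for the $L^2$ norm or the quantile norms of mixing theory, we then determine up to constants the largest expected supremum over all sequences with a given marginal and a given, sufficiently large, Rosenthal constant. Under the envelope condition, this yields a necessary and sufficient condition for equicontinuity to hold uniformly over these sequences. For the uniform law on the square and the $L^2$ norm, the Rosenthal inequality implies equicontinuity on the closed convex sets if and only if $p>6$.

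*MSC:* 60F17; 60F05; 60G10

*Keywords:* Bracketing; Chaining; Convex sets; Empirical processes; Rosenthal inequality; Stochastic equicontinuity

## 1. Introduction

Let $X=(X_i)_{i\ge1}$ be a strictly stationary sequence in a measurable space, with marginal law $P$ and empirical measure $P_n$. For an integrable function $f$ put
$$Z_n(f)=\sqrt n\,(P_nf-Pf),$$
and write $\|Z_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|Z_n(f)|$. Convergence of $Z_n$ to a tight limit in $l^\infty(\mathcal F)$ amounts to two properties [24]:

(i) the finite-dimensional distributions converge;

(ii) for some pseudometric $\rho$ that makes $\mathcal F$ totally bounded, and every $\varepsilon>0$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P^*\Big(\sup_{\rho(f,g)<\delta}|Z_n(f-g)|>\varepsilon\Big)=0 .$$

This paper concerns (ii), stochastic equicontinuity.

For independent observations, Ossiander [15] obtained (ii) from the integrability of $\sqrt{\log N_{[\,]}}$, where $N_{[\,]}$ is the bracketing number. Doukhan, Massart and Rio [10] extended her theorem to $\beta$-mixing sequences. Dedecker, Kroll, Merlevède and Wendler [7] recently proved a close analogue under geometric $\alpha$-mixing. These theorems allow unbounded classes, and they rest on exponential inequalities.

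A second line of work uses a moment bound of one fixed order. It includes Andrews and Pollard [1] for $\alpha$-mixing, Arcones [2] for Gaussian sequences, and Dehling, Durieu and Tusche [8] for moment bounds valid only on a space of regular functions. Ben Hariz [4] gave the general formulation. His main theorem derives (ii) from a Rosenthal inequality of order $p$ when $\mathcal F$ is uniformly bounded and
$$\int_0^1N_{[\,]}^{1/p}(x)\,dx<\infty. \tag{1}$$
For unbounded classes he requires an envelope in $L^{r+1}$ with $r>1$, and replaces the exponent $1/p$ by $v/p$, where $1/v=1-(1-2/p)/r$. Mohr [14] and Scholze and Steland [19] obtained sequential versions of results in this line.

Our aim is to find out exactly what a Rosenthal inequality of order $p$ implies. Theorem 1 replaces boundedness by the envelope condition $t^2P(F>t)\to0$, with no change in (1). Theorem 3 shows that, for the $L^2$ norm, (1) is optimal among bounds on bracketing numbers.

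Bracketing numbers nevertheless do not decide the question. For countable classes and quantile norms, Theorem 2 identifies a deterministic functional that does, in the worst case over sequences. It counts the building blocks from which brackets are assembled, and so it can be bounded for classes with exponentially many brackets. The planar convex sets are an example: with the $L^2$ norm and a bounded density, any order $p>6$ suffices, while order $6$ does not for the uniform law. To our knowledge these results are new.

Section 2 states the general theorems, Section 3 gives applications, and Section 4 contains the proofs.

## 2. Main results

Fix $p\ge2$ and put $q=p/(p-1)$. Let $\|\cdot\|$ be a norm on measurable functions, finite on bounded functions and possibly infinite on others. As in [4], assume that $|f|\le|g|$ implies $\|f\|\le\|g\|$, and that $\|f\|_1\le\kappa\|f\|$ for some constant $\kappa$. Set
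$$\mathcal F_\delta=\{f-g: f,g\in\mathcal F,\ \|f-g\|<\delta\}.$$

**Definition 1.** $N_{[\,]}(x)$ is the least number of sets $\{f:l\le f\le u\}$, with $l,u$ real measurable functions and $\|u-l\|\le x$, that cover $\mathcal F$.

For bounded $h$ let
$$R_n(h)=\big(\|h\|^p+n^{1-p/2}\|h\|_\infty^{p-2}\|h\|^2\big)^{1/p}.$$
We use two hypotheses. The first is the moment hypothesis of [4].

**H($p,K$).** $\|Z_n(h)\|_p\le KR_n(h)$ for all $n\ge1$ and all bounded measurable $h$.

**(E).** $\mathcal F$ has a finite measurable envelope $F$ with $t^2P(F>t)\to0$ as $t\to\infty$.

Condition (E) implies $tP(F1_{F>t})\to0$.

**Theorem 1.** *Assume* H($p,K$), *and let $F$ be an integrable envelope of $\mathcal F$. For all $n\ge1$ and $\delta>0$,*
$$\mathbb E^*\|Z_n\|_{\mathcal F_\delta}\le c(p,K,\kappa)\int_0^\delta N_{[\,]}^{1/p}(x)\,dx+4\sqrt n\,P\big(F1_{F>\delta\sqrt n/2}\big). \tag{2}$$
*In particular,* (1) *and* (E) *imply* (ii) *with $\rho(f,g)=\|f-g\|$.*

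This contains both Theorem 1 and Theorem 2 of [4]. For centred classes, (E) is already necessary for the uniform CLT with independent observations [24, Section 2.3]. If the norm dominates $\|\cdot\|_2$ and $\mathcal F\subset L^2$, then (1) provides an envelope in $L^2$, so (E) is automatic.

We now define the functional that replaces (1). Write $\bar g=g-Pg$.

**Definition 2.** Let $\mathcal G\subset L^1(P)$ be finite. A *bracketing system* for $\mathcal G$ consists of bounded functions $h_1,\dots,h_m$ and a function $b\ge0$, all measurable, with the following property. For each $g\in\mathcal G\cup(-\mathcal G)$ there are reals $c_j$ with $\sum|c_j|^q\le1$ and
$$\bar g\le b+\sum_jc_j\bar h_j\qquad P\text{-a.e.} \tag{3}$$
Let $\Gamma_n(\mathcal G)$ be the infimum, over all such systems, of
$$\Big(\sum_jR_n(h_j)^p\Big)^{1/p}+\sqrt n\,Pb .$$
For infinite $\mathcal G$, let $\Gamma_n(\mathcal G)$ be the supremum over its finite subclasses.

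A *quantile norm* is a norm of the form $\|f\|^2=\int_0^1\omega(u)Q_f^2(u)\,du$. Here $Q_f$ is the decreasing rearrangement of $|f|$, and $\omega\ge1$ is nonincreasing and integrable. The choice $\omega=1$ gives $L^2(P)$, and other choices give the norms used for mixing sequences in [4,10]. Let $\mathcal R(K)$ be the set of stationary sequences with marginal $P$ that satisfy H($p,K$).

**Theorem 2.** *There is $K_p\ge1$, depending only on $p$, such that the following holds for every $P$, every quantile norm and every $K\ge K_p$.*

(a) *For every countable $\mathcal G\subset L^1(P)$ and every $n$,*
$$\tfrac1{50}\,\Gamma_n(\mathcal G)\le\sup_{X\in\mathcal R(K)}\mathbb E\|Z_n\|_{\mathcal G}\le K\,\Gamma_n(\mathcal G).$$

(b) *Let $\mathcal F$ be countable and satisfy* (E). *Then*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{X\in\mathcal R(K)}\mathbb P(\|Z_n\|_{\mathcal F_\delta}>\varepsilon)=0\quad\text{for all }\varepsilon>0$$
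*if and only if $\lim_{\delta\to0}\limsup_{n\to\infty}\Gamma_n(\mathcal F_\delta)=0$.*

(c) *Let $\mathcal F$ be as in* (b), *with $\sup_{\mathcal F}\|f\|<\infty$. Then $\|Z_n\|_{\mathcal F}$ is bounded in probability for each $X\in\mathcal R(K)$ if and only if $\sup_n\Gamma_n(\mathcal F)<\infty$.*

The necessity in (b) concerns equicontinuity that is uniform over $\mathcal R(K)$. Part (c) concerns individual sequences. It supplies our counterexamples, because (ii) and tightness of each $Z_n(f)$ force $\|Z_n\|_{\mathcal F}$ to be bounded in probability.

**Theorem 3.** *Let $P$ be uniform on $[0,1]$ and let $\|\cdot\|=\|\cdot\|_2$. Let $\phi:(0,1]\to[1,\infty)$ be nonincreasing, with $\int_0^1\phi^{1/p}=\infty$. Then there exist a countable class $\mathcal F$ bounded by $1$, with $N_{[\,]}\le\phi$ on $(0,1]$, and a sequence $X\in\mathcal R(K_p)$ for which $\|Z_n\|_{\mathcal F}$ is not bounded in probability.*

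## 3. Examples of application

We write $\alpha(i)$ and $\rho(i)$ for the strong mixing and maximal correlation coefficients of $X$.

### 3.1. Case of unbounded classes

**Corollary 1.** *Assume one of the following.*

(a) *$\sum i^{p-2}\alpha(i)<\infty$, and $\|\cdot\|$ is the quantile norm with $\omega(u)=\max(1,\#\{i\ge0:\alpha(i)>u\})^{p-1}$.*

(b) *$X$ is a real standard Gaussian sequence with absolutely summable covariances, $p=4$, and $\|\cdot\|=\|\cdot\|_2$.*

*If the members of $\mathcal F$ have finite norm and* (1) *holds, then $Z_n$ converges in $l^\infty(\mathcal F)$ to a tight Gaussian process.*

Indeed, H($p,K$) holds by Section 4.4.1 and Lemma 1 of [4], respectively. Property (i) holds by [9] and [6], and (E) is automatic. Thus the boundedness assumption can be deleted from the corresponding corollaries of [4].

### 3.2. Case of convex sets

Let $\mathcal C$ be the class of indicators of closed convex subsets of $[0,1]^2$. Bolthausen [5] proved the uniform CLT on $\mathcal C$ for independent uniform observations. For the uniform law and the $L^2$ norm, $\log N_{[\,]}(x)$ has order $1/x$, so (1) fails for every $p$.

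**Theorem 4.** *Let $\|\cdot\|=\|\cdot\|_2$.*

(a) *Let $P$ have a bounded density on $[0,1]^2$, and let $p>6$. Then* H($p,K$) *implies*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E\|Z_n\|_{\mathcal C_\delta}=0.$$
*In place of* H($p,K$), *it suffices that for some $K'$, all $n$ and all Borel sets $A$,*
$$\|Z_n(1_A)\|_p\le K'\max\big(P(A),n^{-9/10}\big)^{1/2}. \tag{4}$$

(b) *Let $P$ be uniform on $[0,1]^2$, and let $2\le p\le6$. For some $X\in\mathcal R(K_p)$, the supremum of $|Z_n|$ over the discs contained in the square is not bounded in probability.*

### 3.3. Case of $\rho$-mixing

**Corollary 2.** *If $\sum_i\rho(2^i)<\infty$ and $P$ has a bounded density on $[0,1]^2$, then $Z_n$ converges in $l^\infty(\mathcal C)$ to a tight Gaussian process.*

The $\rho$-mixing result of [4] uses the same mixing rate but needs polynomial bracketing numbers.

## 4. Proof of main results

We write $A\preccurlyeq B$ for an inequality up to a constant factor. In Section 4.1 the factor may depend on $p,K,\kappa$. In Sections 4.2 and 4.3 it depends only on $p$. In Section 4.4 it may depend on $p$, $K'$ and the bound on the density.

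### 4.1. Proof of Theorem 1

Ossiander's adaptive truncation [15] is normally applied to nested brackets. Making brackets nested multiplies their numbers, which (1) cannot absorb. We therefore use the composed projections of [2,4]. The price is that we must control all close pairs of an $N$-point set at cost $N^{1/p}$, although there may be of order $N^2$ such pairs.

Talagrand's pair reduction [23, Appendix B] loses a logarithm at this step. The next lemma avoids the loss. It obtains expansion from an extremal density condition, an idea familiar from the work of Komlós and Szemerédi [13].

**Lemma 1.** *Let $r\ge1$. Every finite graph $(V,E)$ has a set $H\subset E$ of at most $c_r|V|$ edges such that every pseudometric $d$ on $V$ satisfies*
$$\max_{e\in E}d(e)^r\le c_r\sum_{e\in H}d(e)^r .$$
*Here $c_r$ depends only on $r$. Hence a random pseudometric satisfies*
$$\mathbb E\max_{e\in E}d(e)^r\le c_r^2\,|V|\max_{e\in E}\mathbb E\,d(e)^r.$$

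**Proof.** Put $\gamma=1-1/(2r)$, $D=2/(2-2^\gamma)$ and $\Psi(m)=D(m-m^\gamma)$. Choose $H\subset E$ maximal subject to the condition that every $S\subset V$ spans at most $\Psi(|S|)$ edges of $H$. Then $|H|\le D|V|$. Put $W=(\sum_Hd(e)^r)^{1/r}$.

Let $\{s,t\}\in E\setminus H$. By maximality, some set $S$ containing $s$ and $t$ spans more than $\Psi(m)-1$ edges of $H$, where $m=|S|$. Let $A\subset S$ have $i$ elements, with $1\le i\le m/2$. By concavity, the number of edges of $H$ between $A$ and $S\setminus A$ is at least
$$D\big(i^\gamma+(m-i)^\gamma-m^\gamma\big)-1\ge2i^\gamma-1\ge i^\gamma. \tag{5}$$

List $S$ as $x_1,\dots,x_m$ so that $y_i=d(s,x_i)$ is nonincreasing. Fix $1\le k\le m/2$ and put $k'=\min(2k,\lfloor m/2\rfloor+1)$. Select all edges of $H$ inside $\{x_1,\dots,x_{k'}\}$. Among the edges of $H$ from this set to the rest of $S$, select also $k$ edges whose inner endpoints have the smallest indices, or all of them if there are fewer. At most $(2D+1)k$ edges are selected.

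For $k\le i<k'$, at least $k^\gamma$ selected edges leave $\{x_1,\dots,x_i\}$. Indeed, if an unselected edge of $H$ within $S$ leaves this set, then so do all $k$ selected outgoing edges. Otherwise (5) applies. Therefore
$$k^\gamma(y_k-y_{k'})\le\sum_{\{x_a,x_b\}\text{ selected}}|y_a-y_b|\le\big((2D+1)k\big)^{1-1/r}W .$$
This gives $y_k-y_{k'}\le(2D+1)k^{-1/(2r)}W$. Summing over $k=1,2,4,\dots$ bounds $y_1-y_{\lfloor m/2\rfloor+1}$ by a constant times $W$. The reversed list gives the same bound for $y_{\lceil m/2\rceil}-y_m$. Since $d(s,t)\le y_1-y_m$, the lemma follows. ∎

Hypothesis H($p,K$) will be used through the bounds
$$\|Z_n(h)\|_p\preccurlyeq\max\big(\|h\|,\|h\|_\infty/\sqrt n\big),\qquad P(A)\preccurlyeq\|1_A\|^2. \tag{6}$$
The first is immediate. For the second we may assume $\|1_A\|\le1$. If $P(A)\le1/2$, then $2^{-p}P(A)\le\mathbb E|Z_1(1_A)|^p\le2K^p\|1_A\|^2$. Otherwise $P(A)\le2P(A)^2\le2\kappa^2\|1_A\|^2$.

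**Lemma 2.** *Fix $n$ and $\eta>0$, and let $Y_v(u)=\#\{i\le n:|v(X_i)|>u\eta\sqrt n\}$. If $\|v\|\le\eta$ and $0<u\le1$, then*
$$\|Y_v(u)\|_p\preccurlyeq u^{-2}. \tag{7}$$
*For every finite set $T$ of measurable functions,*
$$\mathbb E\max_{s,t\in T,\ \|s-t\|\le\eta}Y_{s-t}(1/6)\preccurlyeq|T|^{1/p}. \tag{8}$$

**Proof.** The set $A=\{|v|>u\eta\sqrt n\}$ satisfies $\|1_A\|\le1/(u\sqrt n)$, and $Y_v(u)=nP(A)+\sqrt nZ_n(1_A)$. So (7) follows from (6).

For $M>0$ define
$$d(s,t)=\min\big(1,\inf\{u>0:Y_{s-t}(u)\le Mu\}\big).$$
This is a pseudometric because $Y_{v+v'}(u+u')\le Y_v(u)+Y_{v'}(u')$. If $\|s-t\|\le\eta$, then (7) gives $\mathbb P(d(s,t)>u)\preccurlyeq M^{-p}u^{-3p}$, and so $\mathbb E\,d(s,t)^{3p+1}\preccurlyeq M^{-p}$.

Moreover, $Y_{s-t}(1/6)>M$ implies $d(s,t)\ge1/6$. By Lemma 1 with $r=3p+1$, the maximum in (8) exceeds $M$ with probability $\preccurlyeq|T|M^{-p}$. Integrating over $M\ge|T|^{1/p}$ proves (8). ∎

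*The chain.* We may assume that the integral in (2) is finite. Put $\delta_j=2^{-j}\delta$, $a_j=\delta_j\sqrt n$ and $N_j=N_{[\,]}(\delta_j)$. Replace each $f$ by $f1_{F\le a_0/2}$. This costs at most the last term of (2), and it increases neither distances nor bracketing numbers. Any two members of the class now differ pointwise by at most $a_0$.

Choose sets $T_j\subset\mathcal F$ with $|T_j|\le N_j$ and maps $\pi_j:\mathcal F\to T_j$ such that $|f-\pi_jf|\le\Delta_jf$. Here $\Delta_jf$ ranges over at most $N_j$ functions, each of norm at most $\delta_j$.

Fix $J\ge1$. For $f\in\mathcal F$ set $t_J=\pi_Jf$ and $t_{j-1}=\pi_{j-1}t_j$, so that $\|f-t_j\|\le2\delta_j$. Define
$$d_j=(t_j-t_{j-1})1_{|t_j-t_{j-1}|\le3a_j},\qquad A_j=\{|f-t_j|>a_j\},\qquad r_f=f-t_0-\sum_{j=1}^Jd_j .$$
We claim that
$$|r_f|\le a_J+8\sum_{j=1}^Ja_j1_{A_j}. \tag{9}$$
Note that $A_0$ is empty. At a point outside all the $A_j$, no link is truncated, so $|r_f|=|f-t_J|\le a_J$. At any other point, let $k$ be the first index for which the point lies in $A_k$. The links before $k$ are not truncated, so $r_f=f-t_{k-1}-\sum_{j\ge k}d_j$. Hence $|r_f|\le2a_k+6a_k$, which proves (9).

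*Control of the links.* The function $d_j$ is determined by $t_j$, and (6) gives $\|Z_n(d_j)\|_p\preccurlyeq\delta_j$. Thus
$$\mathbb E\max_f|Z_n(d_j)|\preccurlyeq\delta_jN_j^{1/p}.$$

*Control of the remainder.* By (9),
$$|Z_n(r_f)|\le2n\delta_J+8\sum_{j=1}^J\delta_j\big(nP_n(A_j)+nP(A_j)\big).$$
By (6), $nP(A_j)\preccurlyeq1$. Also
$$A_j\subset\{\Delta_jf>a_j/2\}\cup\{|\pi_jf-t_j|>a_j/2\}.$$
There are at most $N_j$ sets of the first kind, and (7) applies to each with $\eta=\delta_j$. In the second set, $\pi_jf$ and $t_j$ are elements of $T_j$ at distance at most $3\delta_j$, so (8) applies with $\eta=3\delta_j$. Hence $\mathbb E^*\sup_fnP_n(A_j)\preccurlyeq N_j^{1/p}$.

*End of the proof.* If $\|f-g\|<\delta$, their chains start at elements of $T_0$ at distance at most $5\delta$. Apply Lemma 1 with $r=p$ and $d(s,t)=|Z_n(s-t)|$. Together with (6), it gives
$$\mathbb E\max_{s,t\in T_0,\ \|s-t\|\le5\delta}|Z_n(s-t)|\preccurlyeq\delta N_0^{1/p}.$$
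The three estimates add up to at most a constant times $n\delta_J+\sum_{j\ge0}\delta_jN_j^{1/p}$. The sum is at most $2\int_0^\delta N_{[\,]}^{1/p}$. Letting $J\to\infty$ proves (2). ∎

### 4.2. Proof of Theorem 2

Integrate (3) against $\sqrt nP_n$ and apply Hölder's inequality. For finite $\mathcal G$ this gives, almost surely,
$$\|Z_n\|_{\mathcal G}\le\sqrt nP_nb+\Big(\sum_j|Z_n(h_j)|^p\Big)^{1/p}.$$
Taking expectations and using monotone convergence proves the upper bound in (a). The sufficiency in (b) and (c) follows.

For the converses, we first obtain a random probability measure by duality, on the model of Pietsch's domination theorem [16]. We then turn this measure into a stationary sequence that satisfies H($p,K_p$) at all sample sizes.

We use three standard properties of quantile norms. They dominate $\|\cdot\|_2$. Conditional expectations contract them, by Jensen's inequality. Finally,
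$$\|f\|^2=\int_0^\infty2t\,\|1_{|f|>t}\|^2\,dt. \tag{10}$$

For a probability measure $\nu$ put $z_\nu=\sqrt n(\nu-P)$. Call a random probability measure $\nu$ *$n$-admissible* if it has a $P$-density that is measurable with respect to a fixed finite partition, and
$$\mathbb E\nu=P,\qquad\|z_\nu(h)\|_p\le R_n(h)\quad\text{for all bounded }h.$$

**Lemma 3.** *If $0<3\lambda<\Gamma_n(\mathcal G)$, then there are a finite $\mathcal G_0\subset\mathcal G$ and an $n$-admissible $\nu$ with $\mathbb P(\|z_\nu\|_{\mathcal G_0}\ge\lambda)\ge1/6$.*

**Proof.** Choose a finite $\mathcal G_0$ with $\Gamma_n(\mathcal G_0)>3\lambda$. Choose a finite partition $\mathcal A$ into sets of positive measure such that the conditional expectations $g_{\mathcal A}$ satisfy
$$\sqrt nP\Big(\max_{g\in\mathcal G_0}|g-g_{\mathcal A}|\Big)<\Gamma_n(\mathcal G_0)-3\lambda. \tag{11}$$
Let $\Sigma$ be the simplex of probability measures with $\mathcal A$-measurable density. Put $w(\nu)=\|z_\nu\|_{\mathcal G_0}$, and let $\Sigma_\lambda$ be the closed set $\{w\ge\lambda\}$. Consider the convex cone of continuous functions on $\Sigma$ of the form
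$$\Phi(\nu)=\sum_j\big(|z_\nu(h_j)|^p-R_n(h_j)^p\big)+\sqrt n(\nu b-2Pb),$$
where the sum is finite and $h_j$ and $b\ge0$ are $\mathcal A$-measurable. Call a law $\mu$ on $\Sigma$ *feasible* if $\int\Phi\,d\mu\le0$ for every such $\Phi$. The feasible laws form a compact set that contains the point mass at $P$.

We claim that $\mu(\Sigma_\lambda)\ge1/3$ for some feasible $\mu$. Suppose not. The function $\int(1_{\Sigma_\lambda}-\Phi)\,d\mu$ is affine and upper semicontinuous in $\mu$, and affine and continuous in $\Phi$. The minimax theorem [21] therefore provides a $\Phi$ with
$$1_{\Sigma_\lambda}\le\tfrac13+\Phi\quad\text{on }\Sigma. \tag{12}$$
Evaluating at $P$ gives
$$\sum_jR_n(h_j)^p+\sqrt nPb\le\tfrac13. \tag{13}$$

For $\nu\in\Sigma_\lambda$, put $t=\lambda/w(\nu)\le1$. Then $P+t(\nu-P)\in\Sigma_\lambda$, and (12) yields
$$\tfrac23\le t^p\sum_j|z_\nu(h_j)|^p+t\sqrt n\,\nu b.$$
One of the two terms on the right is at least $1/3$. With $h'_j=3^{1/p}\lambda h_j$ and $b'=3\lambda b+\lambda/\sqrt n$, it follows that
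$$w(\nu)\le\Big(\sum_j|z_\nu(h'_j)|^p\Big)^{1/p}+\sqrt n\,\nu b'.$$
This inequality also holds off $\Sigma_\lambda$, since $\sqrt n\,\nu b'\ge\lambda$.

Fix $g\in\mathcal G_0\cup(-\mathcal G_0)$, and apply the minimax theorem to $\Sigma$ and the unit ball of $\ell^q$. We obtain one vector $c$ in this ball such that
$$z_\nu(g)\le\sum_jc_jz_\nu(h'_j)+\sqrt n\,\nu b'\qquad\text{for all }\nu\in\Sigma.$$
At the vertices of $\Sigma$ this reads $g_{\mathcal A}-Pg\le\sum c_j\bar h'_j+b'$. Thus the $h'_j$ and $b'+\max_{\mathcal G_0}|g-g_{\mathcal A}|$ form a bracketing system. By (11) and (13), its cost is less than $\Gamma_n(\mathcal G_0)$. This contradiction proves the claim.

Take $\mu$ as in the claim. Feasibility gives $\int\nu\,d\mu\le2P$, so $\nu^*=2P-\int\nu\,d\mu$ belongs to $\Sigma$, and $z_{\nu^*}=-\int z_\nu\,d\mu$. The law $(\mu+\delta_{\nu^*})/2$ has mean $P$ and gives mass at least $1/6$ to $\Sigma_\lambda$. It satisfies the moment bound for $\mathcal A$-measurable $h$, by feasibility and Jensen's inequality. For general $h$, use $z_\nu(h)=z_\nu(h_{\mathcal A})$ and $R_n(h_{\mathcal A})\le R_n(h)$. ∎

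**Lemma 4.** *If $\nu$ is $n$-admissible, then $\|z_\nu(h)\|_2\preccurlyeq\|h\|$ for bounded $h$.*

**Proof.** The case $p=2$ is immediate. Let $p>2$ and $\|h\|=1$. Since $R_n(h1_{|h|\le\sqrt n})\le2$, only $h1_{|h|>\sqrt n}$ needs attention. For $k\ge0$ put
$$A_k=\{|h|>2^k\sqrt n\},\qquad Y_k=n\nu(A_k),\qquad s_k=4^kn\|1_{A_k}\|^2 .$$
Then $s_k\le1$, and $\sum s_k\le4/3$ by (10). The variance of $z_\nu(h1_{|h|>\sqrt n})$ is at most $4\mathbb E(\sum2^kY_k)^2$.

Admissibility gives $\mathbb EY_k\le4^{-k}s_k$ and $\mathbb EY_k^p\preccurlyeq4^{-k}s_k$. Since $1\le q\le p$, also $\mathbb EY_k^q\preccurlyeq4^{-k}s_k$. For $j\le k$ we get
$$2^{j+k}\mathbb EY_jY_k\le2^{j+k}\|Y_j\|_p\|Y_k\|_q\preccurlyeq2^{-(k-j)(1-2/p)}(s_j+s_k).$$
The sum over $j\le k$ is bounded by a constant. ∎

*Construction of the sequence.* Let $\nu^l$ be $n_l$-admissible, for finitely or countably many $l$, and let $\theta_l\ge0$ have sum $1$. For each $l$, form the stationary Markov chain $(\nu_i^l)_{i\ge1}$ that at each step is replaced by a fresh copy of $\nu^l$ with probability $1/n_l$, and otherwise stays put. Take these chains independent. Conditionally on them, draw the $X_i$ independently with laws $\Lambda_i=\sum_l\theta_l\nu_i^l$. Then $X$ is stationary with marginal $P$, and
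$$Z_N=\sum_l\theta_lD_N^l+\xi_N, \tag{14}$$
where
$$D_N^l(h)=\frac1{\sqrt N}\sum_{i\le N}(\nu_i^lh-Ph),\qquad\xi_N(h)=\frac1{\sqrt N}\sum_{i\le N}\big(h(X_i)-\Lambda_ih\big).$$

**Lemma 5.** *For all $N$ and bounded $h$, we have $\|D_N^l(h)\|_p\preccurlyeq R_N(h)$ and $\|\xi_N(h)\|_p\preccurlyeq R_N(h)$. In particular, $X\in\mathcal R(K_p)$ for a constant $K_p$ depending only on $p$.*

**Proof.** Fix $l$, and write $n=n_l$ and $m=\min(n,N)$. The replacement times cut $\{1,\dots,N\}$ into blocks of lengths $L_k$. Let $\ell_i$ be the length of the block containing $i$. It is at most $N$, and it is dominated by a sum of two geometric variables of mean $n$. Hence $\|\ell_i\|_p\preccurlyeq m$. Since $\sum L_k^2=\sum\ell_i$ and $\sum L_k^p=\sum\ell_i^{p-1}$,
$$\mathbb E\Big(\sum L_k^2\Big)^{p/2}\preccurlyeq(Nm)^{p/2},\qquad\mathbb E\sum L_k^p\preccurlyeq Nm^{p-1}.$$
Given the blocks, $D_N^l(h)=(nN)^{-1/2}\sum L_kz_k(h)$, where the $z_k$ are independent copies of $z_{\nu^l}$. Rosenthal's inequality for independent variables and Lemma 4 give
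$$\mathbb E|D_N^l(h)|^p\preccurlyeq\|h\|^p+(nN)^{-p/2}Nm^{p-1}R_n(h)^p\le2R_N(h)^p .$$

For the second bound, let $\|h\|=1$. Put $B=\max(1,\|h\|_\infty/\sqrt N)$ and $U=N^{-1}\sum_{i\le N}\Lambda_ih^2$. Rosenthal's inequality, applied conditionally on the chains, gives
$$\mathbb E|\xi_N(h)|^p\preccurlyeq\mathbb EU^{p/2}+B^{p-2}.$$
We have $\mathbb EU\le1$. Apply the first bound to $h^2$, whose norm is at most $\|h\|_\infty$. This yields
$$\mathbb EU^p\preccurlyeq1+N^{-p/2}R_N(h^2)^p\preccurlyeq B^{2p-2}.$$
Since $U^{p/2}\le B^{p-2}U+B^{-p}U^p$, we conclude that $\mathbb EU^{p/2}\preccurlyeq B^{p-2}\le R_N(h)^p$. ∎

*Lower bound in* (a). Let $0<3\lambda<\Gamma_n(\mathcal G)$, and run the construction with the single measure given by Lemma 3. Let $\Omega_0$ be the event that $\|z_{\nu_1}\|_{\mathcal G_0}\ge\lambda$ and no replacement occurs at times $2,\dots,n$. Then $\mathbb P(\Omega_0)\ge1/(6e)$.

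On $\Omega_0$ choose $g\in\pm\mathcal G_0$, as a function of the chain, with $z_{\nu_1}(g)\ge\lambda$. The conditional mean of $Z_n(g)$ is then at least $\lambda$. So $\mathbb E\|Z_n\|_{\mathcal G}\ge\lambda/(6e)$, and (a) follows because $18e<50$.

*Two preliminary facts.* Let $\xi$ be a sum of independent centred variables bounded by $4$. For $s>0$,
$$\mathbb P(\xi\ge-s)\ge(12+256/s^2)^{-1}. \tag{15}$$
If $\sigma^2=\mathbb E\xi^2\le s^2/4$, this follows from Chebyshev's inequality. Otherwise combine $\mathbb E\xi^4\le3\sigma^4+16\sigma^2$ with
$$\mathbb P(\xi>0)\ge\frac{(\mathbb E|\xi|)^2}{4\sigma^2}\ge\frac{\sigma^4}{4\mathbb E\xi^4}.$$

Next, for a class $\mathcal G$ with envelope $2F$, let $\mathcal G^{(n)}=\{g1_{F\le\sqrt n}:g\in\mathcal G\}$. This truncation changes each $\bar g$ by at most $b_n=2F1_{F>\sqrt n}+2P(F1_{F>\sqrt n})$. So it changes $\Gamma_n$ by at most $\sqrt nPb_n$, and it changes the supremum of $|Z_n|$ by at most the same amount in $L^1$. Under (E), $\sqrt nPb_n\to0$.

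*Necessity in* (b). Suppose the condition on $\Gamma_n$ fails. Then there is $\lambda>0$ such that, for every $\delta$, we have $\Gamma_n(\mathcal F_\delta^{(n)})>3\lambda$ for infinitely many $n$. For such $n$, repeat the construction used for (a). On $\Omega_0$ we have $Z_n(g)\ge\lambda+\xi_n(g)$. By (15), applied conditionally on the chain,
$$\mathbb P\big(\|Z_n\|_{\mathcal F_\delta^{(n)}}\ge\lambda/2\big)\ge c(\lambda)>0,$$
where $c(\lambda)$ depends on neither $n$ nor $\delta$. Removing the truncation shows that uniform equicontinuity fails.

*Necessity in* (c). Each $\Gamma_n(\mathcal F)$ is at most $2\sqrt nPF$. If these numbers are unbounded, choose $n_l\uparrow\infty$ with $\Gamma_{n_l}(\mathcal F^{(n_l)})>3l2^l$ for $l\ge1$. Take $\nu^l$ from Lemma 3 with $\lambda=l2^l$, and run the construction with $\theta_l=2^{-l}$.

With probability at least $1/(6e)$, chain $l$ determines a function $g\in\pm\mathcal F^{(n_l)}$ with $\theta_lD^l_{n_l}(g)\ge l$. The quantities $R_{n_l}(g)$ are uniformly bounded, and the other chains are independent of $g$. By Lemma 5, for large $l$ their total contribution to (14) is at least $-l/2$ with conditional probability at least $1/2$. Given all the chains, (15) bounds the probability of $\xi_{n_l}(g)\ge-1$ from below.

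Hence $\|Z_{n_l}\|_{\mathcal F^{(n_l)}}\ge l/2-1$ with probability bounded away from zero. Removing the truncation completes the proof. ∎

### 4.3. Proof of Theorem 3

**Lemma 6.** *Let $\|\cdot\|=\|\cdot\|_2$, and let $\mathcal F$ be countable and bounded by $1$. Let $\psi$ be a jointly measurable random function, bounded by a constant, such that $\mathbb E|P(\psi h)|^p\le\|h\|_2^p$ for all bounded $h$. Then*
$$\mathbb E\sup_{f\in\mathcal F}|P(\psi f)|\le1+2\sup_n\Gamma_n(\mathcal F).$$

**Proof.** Take $n$ so large that $|\bar\psi|\le\sqrt n$. For a finite subclass, multiply (3) by $\sqrt n+\bar\psi$ and integrate. This gives
$$P(\psi\bar g)\le2\sqrt nPb+\Big(\sum_j|P(\psi\bar h_j)|^p\Big)^{1/p}.$$
Now take expectations, and use $\|\bar h_j\|_2\le R_n(h_j)$ and $\mathbb E|P\psi|\le1$. ∎

The class below has the tree structure commonly used to test Pisier's entropy bound [17]. For $l\ge0$ put
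$$x_l=\sup\{x\in(0,1]:\phi(x)\ge2^{l+1}\},\qquad w_l=(x_l-x_{l+1})/2.$$
Then $x_l\downarrow0$ and $\phi<2^{l+2}$ on $(x_{l+1},1]$. Consequently $\sum w_l2^{l/p}=\infty$.

Attach distinct Rademacher functions $e_I$ to the dyadic intervals $I\subset[0,1)$. Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Let $\mathcal F$ consist of the functions
$$f_t=\sum_{l\ge0}w_l\sum_{|I|=2^{-l}}\chi_I(t)e_I,\qquad t\in\mathbb Q\cap[0,1).$$
These are bounded by $1$. When $t$ ranges over a dyadic interval of length $2^{-l}$, the levels below $l$ are fixed and the rest of the sum is bounded by $x_l/2$. Thus $N_{[\,]}(x_l)\le2^l$. Given $x\in(0,1]$, take the least $l$ with $x_l\le x$. Then $N_{[\,]}(x)\le2^l\le\phi(x)$.

Let $U$ be uniform on $[0,1)$, and put
$$\psi=\sum_{l\le J}2^{l/p}\sum_{|I|=2^{-l}}\chi_I(U)e_I .$$
The levels of $P(\psi h)$ are martingale differences in $U$. The inequalities of Burkholder and Bessel give, uniformly in $J$,
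$$\|P(\psi h)\|_p^2\preccurlyeq\sum_l\Big(\sum_{|I|=2^{-l}}|P(e_Ih)|^p\Big)^{2/p}\le\|h\|_2^2.$$
If $t$ lies in the same dyadic interval of length $2^{-J-1}$ as $U$, then $P(\psi f_t)=\sum_{l\le J}w_l2^{l/p}$. Let $J\to\infty$. Lemma 6, applied to a fixed multiple of $\psi$, shows that $\sup_n\Gamma_n(\mathcal F)=\infty$. Theorem 2(c) supplies the sequence. ∎

### 4.4. Other proofs

#### 4.4.1. Proof of Theorem 4(a)

By (6), H($p,K$) implies (4), so we assume only (4). Every nonempty closed convex subset of the square is a decreasing limit of convex polygons in the square with rational vertices and nonempty interior. It suffices to treat this countable family, so we may ignore null sets.

We use the Hölder bound behind Theorem 2 in the following form. Let $\mathcal H$ be a finite indexed family of sets of area $\preccurlyeq s$, where $s\ge n^{-9/10}$. Then (4) gives
$$\mathbb E\max_{\mathcal H'\subset\mathcal H,\ |\mathcal H'|\le r}\ \sum_{A\in\mathcal H'}|Z_n(1_A)|\preccurlyeq r^{1/q}|\mathcal H|^{1/p}s^{1/2}. \tag{16}$$

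*Decomposition into triangles.* Successive polygonal approximation of convex sets is classical; compare [3,11]. For a polygon $C$, let $C_k$ be the intersection of its supporting half-planes whose normals have angles that are multiples of $2\pi/(3\cdot2^k)$. Then $C_k\downarrow C$, and $C_0$ is an equilateral triangle of side at most $3$.

For $k\ge1$, the set $C_{k-1}\setminus C_k$ is a disjoint union of isosceles triangles, possibly degenerate, one for each new normal. We call them the triangles of generation $k$. Their base angles equal $2\pi/(3\cdot2^k)$. Their bases are sides of $C_k$, so they have total length at most $9$. We regard $C_0$ as generation $0$. Thus $1_C$ is $1_{C_0}$ minus the indicators of all later triangles.

A triangle of generation $k$ has *type* $(k,m)$ if $m$ is the largest integer in $[0,k]$ for which its base is at most $3\cdot2^{-m}$. Each $C$ has $\preccurlyeq2^m$ triangles of type $(k,m)$, and their heights are $\preccurlyeq2^{-k-m}$.

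For $k\ge1$, every point of such a triangle is at distance $\preccurlyeq2^{-k-m}$ from $\partial C$. Indeed, $C$ touches the base, and it touches the lines of the two other sides at or beyond the ends of the base. The two segments from the first contact point to the others lie in $C$. Their projections cover the base, and their slopes relative to the base are $\preccurlyeq2^{-k}$.

*Rounding.* Write a triangle $T$ of type $(k,m)$, with base angle $\theta$, as
$$T=\{x:\langle x,e_a\rangle\le y_a,\ a=1,2,3\},$$
where the $e_a$ are its outer unit normals and $e_3$ belongs to the base. The triple of normals has $\preccurlyeq2^k$ possible values. The apex lies in a fixed bounded set, and the height is $y_3+(y_1+y_2)/(2\cos\theta)$. Therefore
$$|y_1|\preccurlyeq1,\qquad|y_1-y_2|\preccurlyeq2^{-k},\qquad\Big|y_3+\frac{y_1+y_2}{2\cos\theta}\Big|\preccurlyeq2^{-k-m}.$$

For $j\ge0$, obtain $T^j$ by rounding each $y_a$ up to a multiple of $2^{-k-m-j}$. As $C$ varies, the number of possibilities for the normals and the rounded values is
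$$\preccurlyeq2^k\cdot2^{k+m+j}\cdot2^{m+j}\cdot2^j=2^{2k+2m+3j}.$$
Obtain $T_j\subset T$ by lowering each rounded value by $2^{-k-m-j}$.

The *pieces of type* $(k,m,j)$ are the rim $T^j\setminus T_j$, together with $T^0$ if $j=0$ and $T^{j-1}\setminus T^j$ if $j\ge1$. They are determined by the data rounded at level $j$. Since $T^0$ has diameter $\preccurlyeq2^{-m}$, their areas are $\preccurlyeq2^{-k-2m-j}$.

Choose $L$ with $2^L\le n^{3/5}<2^{L+1}$. If $k+m+j\le L$, then $m\le L/2$, so $2^{-k-2m-j}\ge n^{-9/10}$. By (16), the pieces of type $(k,m,j)$ contribute to the expected supremum over $C$ at most a constant times
$$\epsilon(k,m,j)=2^{m/q}\,2^{(2k+2m+3j)/p}\,2^{-(k+2m+j)/2}=2^{-(k-m)/p}\,2^{-(k+j)(1/2-3/p)}.$$
These numbers are summable over $0\le m\le k$ and $j\ge0$, because $p>6$.

For $M\le L$, define $u_M(C)$ from the signed expansion of $1_C$ as follows. Discard the triangles with $k+m>M$, and replace each remaining $T$ by $T^{M-k-m}$. The map $u_M$ takes finitely many values. The difference $u_L(C)-u_M(C)$ is a signed sum of pieces with $M<k+m+j\le L$.

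*The finest level.* Put $w=2^{-L}$. The triangles discarded in $u_L(C)$ are disjoint, and they lie within distance $O(w)$ of $\partial C$. Cut $\partial C$ into $\preccurlyeq w^{-1/2}$ arcs, each having length and interior turning at most $w^{1/2}$.

The $O(w)$-neighbourhood of each arc fits in a rectangle with sides of order $w^{1/2}$ and $w$. We may take its angle to be a multiple of $w^{1/2}$, and its centre in a $w^{1/2}\times w$ lattice of that orientation. The rectangles then belong to a fixed family of size $\preccurlyeq w^{-2}$. By (16), their contribution is
$$\preccurlyeq w^{-1/(2q)}w^{-2/p}w^{3/4}=w^{1/4-3/(2p)}\to0.$$

Let $v(C)$ be the sum of the indicators of these rectangles, each taken once, and of the rims with $k+m+j=L$. Then $|1_C-u_L(C)|\le v(C)$, so
$$|Z_n(1_C-u_L(C))|\le Z_n(v(C))+2\sqrt nPv(C).$$
For each $(k,m)$ the rims have total area $\preccurlyeq2^{-L}$. Hence $\sqrt nPv(C)\preccurlyeq\sqrt n(L+1)^22^{-L}\to0$. Combining the estimates gives
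$$\limsup_n\mathbb E\sup_C|Z_n(1_C-u_M(C))|\preccurlyeq\sum_{k+m+j>M}\epsilon(k,m,j). \tag{17}$$

*End of the proof.* We use the pairing argument of [1,4]. Consider the values of $(u_M(C),u_M(C'))$ attained with $\|1_C-1_{C'}\|_2<\delta$, and fix one such pair of sets for each value. Then $\|Z_n\|_{\mathcal C_\delta}$ is at most four times the supremum in (17), plus the maximum of $|Z_n(1_C-1_{C'})|$ over the fixed pairs.

By (4), this maximum has expectation at most $c_M\max(\delta,n^{-9/20})$, with $c_M$ independent of $n$ and $\delta$. Let $n\to\infty$, then $\delta\to0$, then $M\to\infty$. ∎

#### 4.4.2. Proof of Theorem 4(b)

Strichartz's inequality [22] states that, for $\varphi\in L^2(\mathbb R^2)$,
$$\Big\|\int e^{i(x\cdot\zeta\pm t|\zeta|)}|\zeta|^{-1/2}\varphi(\zeta)\,d\zeta\Big\|_{L^6(\mathbb R^3,\,dx\,dt)}\preccurlyeq\|\varphi\|_{L^2}.$$
Let $(x,t)$ be uniform on $[\frac13,\frac23]^2\times[\frac16,\frac13]$. For $R>1$ define the real, bounded random function
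$$\psi(y)=\int_{1\le|\zeta|\le R}e^{i(x-y)\cdot\zeta}\cos\big(t|\zeta|-\tfrac{3\pi}4\big)|\zeta|^{-1/2}\,d\zeta .$$
Since $p\le6$, Strichartz's inequality and Plancherel's theorem give $\|P(\psi h)\|_p\preccurlyeq\|h\|_2$, uniformly in $R$.

The indicator of the centred disc of radius $t$ has Fourier transform $2\pi tJ_1(t|\zeta|)/|\zeta|$. The Bessel function satisfies $J_1(s)=\sqrt{2/(\pi s)}\cos(s-3\pi/4)+O(s^{-3/2})$. The disc $B(x,t)$ lies in the square, so
$$P(\psi1_{B(x,t)})=4\pi^2t\int_1^RJ_1(ts)\cos\big(ts-\tfrac{3\pi}4\big)s^{-1/2}\,ds\ge c\log R-c',$$
with absolute constants $c,c'>0$. By continuity, the same lower bound holds for the supremum over discs in the square with rational centre and radius. Let $R\to\infty$. Lemma 6 shows that $\Gamma_n$ is unbounded on this class, and Theorem 2(c) applies. ∎

#### 4.4.3. Proof of Corollary 2

Assume $\sum\rho(2^i)<\infty$. Shao's inequality [20], in the form [4, (31)], states that for every $p\ge2$ and $\eta>0$ there is a constant $c$ with
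$$\mathbb E|Z_n(h)|^p\le c\|h\|_2^p+c\,n^{1+\eta-p/2}\|h\|_p^p$$
for all $n$ and $h$. Take $p=8$, $\eta=3/10$ and $h=1_A$. The right side becomes $cP(A)^4+c\,(n^{-9/10})^3P(A)$, so (4) holds.

The class $\mathcal C$ is totally bounded in $L^2(P)$, and Theorem 4(a) gives (ii). Property (i), with a possibly degenerate Gaussian limit, follows from Ibragimov's CLT [12] and the Cramér–Wold device. ∎

## References

[1] D.W.K. Andrews, D. Pollard, An introduction to functional central limit theorems for dependent stochastic processes, Int. Statist. Rev. 62 (1994) 119–132.

[2] M.A. Arcones, Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors, Ann. Probab. 22 (1994) 2242–2274.

[3] J. Beck, On the discrepancy of convex plane sets, Monatsh. Math. 105 (1988) 91–106.

[4] S. Ben Hariz, Uniform CLT for empirical process, Stochastic Process. Appl. 115 (2005) 339–358.

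[5] E. Bolthausen, Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$, Z. Wahrsch. Verw. Gebiete 43 (1978) 173–181.

[6] P. Breuer, P. Major, Central limit theorems for non-linear functionals of Gaussian fields, J. Multivariate Anal. 13 (1983) 425–441.

[7] J. Dedecker, M. Kroll, F. Merlevède, M. Wendler, The empirical process of strongly mixing data, arXiv:2612.26461 (2026).

[8] H. Dehling, O. Durieu, M. Tusche, Approximating class approach for empirical processes of dependent sequences indexed by functions, Bernoulli 20 (2014) 1372–1403.

[9] P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincaré Probab. Statist. 30 (1994) 63–82.

[10] P. Doukhan, P. Massart, E. Rio, Invariance principles for absolutely regular empirical processes, Ann. Inst. H. Poincaré Probab. Statist. 31 (1995) 393–427.

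[11] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[12] I.A. Ibragimov, A note on the central limit theorem for dependent random variables, Theory Probab. Appl. 20 (1975) 135–141.

[13] J. Komlós, E. Szemerédi, Topological cliques in graphs II, Combin. Probab. Comput. 5 (1996) 79–90.

[14] M. Mohr, A weak convergence result for sequential empirical processes under weak dependence, Stochastics 92 (2020) 140–164.

[15] M. Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, Ann. Probab. 15 (1987) 897–919.

[16] A. Pietsch, Absolut $p$-summierende Abbildungen in normierten Räumen, Studia Math. 28 (1967) 333–353.

[17] G. Pisier, Some applications of the metric entropy condition to harmonic analysis, in: Lecture Notes in Math. 995, Springer, 1983, 123–154.

[18] E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, 2017.

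[19] F.A. Scholze, A. Steland, On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity, arXiv:2412.01635.

[20] Q.-M. Shao, Maximal inequalities for partial sums of $\rho$-mixing sequences, Ann. Probab. 23 (1995) 948–965.

[21] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[22] R.S. Strichartz, Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations, Duke Math. J. 44 (1977) 705–714.

[23] M. Talagrand, Upper and Lower Bounds for Stochastic Processes, Springer, 2014.

[24] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.
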